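\documentclass[final,1p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\let\set\mathbb
\def\<#1>{\langle#1\rangle}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{A Local--Global Principle for Merged Matrix Multiplication Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If a smooth, geometrically irreducible family over $\set Q$ of multiplication schemes of
format $(n,m,p)$ and rank~$r$ has an $\ell$-adically integral member for every prime~$\ell$,
then the format $(n,m,kp)$ has integer schemes of rank at most $kr+o(k)$.
As an application, for every $\varepsilon>0$, a single finite set of primes in the
denominators suffices to come within a factor $1+\varepsilon$ of the complex rank,
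for all $n,m$ and all $p$ that are sufficiently large in terms of $n,m,\varepsilon$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The algorithm of \cite{strassen69} has integer coefficients, so it multiplies matrices
over any ring. Many of the schemes found by computer in recent years lack this property.
Some are only known modulo~2~\citep{fawzi22}, and others involve fractions or
$\sqrt{-1}$~\citep{novikov25}. In individual cases, unwanted coefficients could be removed
afterwards~\citep{dumas25}.

The flip graph method~\citep{kauers23,arai24} usually searches modulo~2 and then applies
Hensel lifting and rational reconstruction. Using it on a graph that links many formats,
\cite{kauers25} improved about thirty rank bounds, but for ten of these formats they
obtained no integer scheme. Their scheme for $(3,4,8)$ has twelve different primes in its
denominators. For $(3,7,7)$, they have one scheme over $\set Z[\frac13]$ and another over
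$\set Z[\frac15]$, so no single prime is to blame.

Three things can go wrong on the way to an integer scheme. Hensel lifting may get stuck;
see also \cite{perminov26}. Lifting may succeed without leading to rational numbers, as
\cite{chen25} observed for polynomial multiplication. Or the rational numbers may have
denominators. The first difficulty is local, as it concerns one prime. The other two can be
global: polynomial equations may have $\ell$-adic integer solutions for every prime~$\ell$
and still have no integer solution, or not even a rational one.

The purpose of this article is to show that, within an irreducible family of schemes, the
global difficulties disappear asymptotically under \emph{merging.} This is the operation on
which the most successful search of Kauers and Wood is based. It uses $A(B|B')=(AB|AB')$ to
turn schemes for $(n,m,p)$ and $(n,m,p')$ into a scheme for $(n,m,p+p')$.

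A \emph{scheme} of format $(n,m,p)$ and rank $r$ over a commutative ring $R$ consists of
matrices $u_t\in R^{n\times m}$, $v_t\in R^{m\times p}$, $w_t\in R^{n\times p}$ such that
\[
  AB=\sum_{t=1}^r\<u_t,A>\<v_t,B>\,w_t
\]
for matrices $A,B$ of variables, where $\<u,A>=\sum_{i,j}u_{i,j}a_{i,j}$. We write
$\rk_R(n,m,p)$ for the smallest possible~$r$. Merging shows that this number is subadditive
in~$p$, so there is a well-defined \emph{cost per column}
\[
  \kappa_R(n,m)=\lim_{p\to\infty}\frac{\rk_R(n,m,p)}p=\inf_{p\geq1}\frac{\rk_R(n,m,p)}p .
\]
Throughout, $\set Z_\ell$ is the ring of $\ell$-adic integers, $\set Q_\ell$ is its field
of fractions, and $\set F_\ell$ is the field with $\ell$ elements.

A \emph{family} of schemes is a smooth, geometrically irreducible variety $Y$ over $\set Q$
together with a scheme whose coefficients are regular functions on~$Y$. An example is the
smooth locus of a geometrically irreducible component, defined over~$\set Q$, of the variety
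of all schemes of a given format and rank. A family is \emph{soluble at~$\ell$} if there is
a point of $Y(\set Q_\ell)$ at which all coefficients lie in~$\set Z_\ell$. Such points are
what Hensel lifting produces when it can be continued indefinitely. A family need not have
any rational point. Our main result is the following; the case $N=1$ gives integer schemes.

\begin{theorem}\label{thm:main}
  Let $N\geq1$. If a family of schemes of format $(n,m,p)$ and rank $r$ is soluble at every
  prime not dividing~$N$, then
  \[
    \rk_{\set Z[1/N]}(n,m,kp)\leq kr+o(k)\qquad(k\to\infty).
  \]
\end{theorem}

Up to the term $o(k)$, this is the bound we would get if the family contained a scheme over
$\set Z[1/N]$. If the local schemes are not known to lie in a common family, we can still
combine them, at a price of at most $n+m$ multiplications per column.

\begin{theorem}\label{thm:additive}
  For all $n,m$, we have
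  $\sup_\ell\kappa_{\set Z_\ell}(n,m)\leq\kappa_{\set Z}(n,m)\leq\sup_\ell\kappa_{\set Z_\ell}(n,m)+n+m$.
\end{theorem}

The twelve primes mentioned above raise the question whether good schemes for larger formats
need more and more primes in their denominators. Because Theorem~\ref{thm:main} loses no
constant factor, it lets us answer this question for long formats, up to any prescribed
accuracy.

\begin{theorem}\label{thm:uniform}
  There is an absolute constant $C$ with the following property. If $0<\varepsilon\leq1$ and
  $N$ is the product of the primes below $\exp(C/\varepsilon)$, then
  $\kappa_{\set Z[1/N]}(n,m)\leq(1+\varepsilon)(n+m)$ for all $n,m$.
\end{theorem}

\begin{corollary}\label{cor:uniform}
  For every $\varepsilon>0$ there is an $N$, independent of $n$ and~$m$, such that
  \[
    \rk_{\set Z[1/N]}(n,m,p)\leq(1+\varepsilon)\rk_{\set C}(n,m,p)
  \]
  for all $n,m$ and all $p\geq p_0(n,m,\varepsilon)$.
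\end{corollary}

The general methods we know for changing the coefficient domain lose at least a constant
factor. Two algorithms with coprime denominators can be combined at the sum of their costs,
as \cite{cantor91} did for polynomials. Algebraic numbers can be simulated at a cost
depending on their degree, which is enough to show that field extensions do not change the
exponent of matrix multiplication~\citep{schoenhage81}. \cite{sheshadri26} obtains integral
decompositions of tensor powers from identities whose denominator is a primitive polynomial,
with a loss that is polynomial in the power. In number theory, the local--global principles
of \cite{rumely86} and \cite{moretbailly89} provide points over number fields. We use the
latter, and our task is to return from the number field to $\set Z$ without losing a factor.
For Theorem~\ref{thm:uniform}, we also use interpolation on curves, which is due to
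\cite{chudnovsky88}. Lifting such constructions from a finite field to a local ring is an
idea used by \cite{cramer21}.

\section{Merging Schemes with Different Denominators}\label{sec:2}

Suppose we have three schemes of rank $r$ which, after clearing denominators, compute $3AB$,
$5AB$, and $7AB$ with integer coefficients. Any two of them yield $AB$ with $2r$
multiplications. But if we compute
\[
  M_0=3AB_1,\qquad M_1=5AB_2,\qquad M_2=7A(B_1+B_2),
\]
then $3r$ multiplications give us two products:
\[
  AB_1=12M_0+7M_1-5M_2,\qquad AB_2=-7M_0-4M_1+3M_2 .
\]
In general, one spare copy is enough.

\begin{lemma}\label{lem:coprime}
  Suppose there are $k+1$ schemes over $\set Q$ of format $(n,m,p)$ and rank at most~$r$ such
  that every prime not dividing $N$ occurs in the denominators of at most one of them. Then
  $\rk_{\set Z[1/N]}(n,m,kp)\leq(k+1)r$.
\end{lemma}

\begin{proof}
  Clearing denominators gives pairwise coprime positive integers $d_0,\dots,d_k$ such that
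  each $d_iAB$ can be computed over $\set Z[1/N]$ with $r$ multiplications. The Smith normal
  form of $\diag(d_0,\dots,d_k)$ is $\diag(1,\dots,1,d_0\cdots d_k)$. Hence there are
  integers $x_{h,i}$ and $y_{i,j}$ with $\sum_{i=0}^kx_{h,i}d_iy_{i,j}=\delta_{h,j}$ for
  $1\leq h,j\leq k$, and
  \[
    AB_h=\sum_{i=0}^kx_{h,i}\cdot d_iA\Bigl(\sum_{j=1}^ky_{i,j}B_j\Bigr)\qquad(h=1,\dots,k).\qedhere
  \]
\end{proof}

It follows that we only have to handle finitely many primes at a time. For a finite set $S$
of primes, let $\set Z_{(S)}$ be the ring of rational numbers whose denominators have no
prime factor in~$S$.

\begin{proposition}\label{prop:semilocal}
  We have $\kappa_{\set Z[1/N]}(n,m)=\sup_S\kappa_{\set Z_{(S)}}(n,m)$, where $S$ runs through
  the finite sets of primes not dividing~$N$.
\end{proposition}

\begin{proof}
  The inequality ``$\geq$'' holds because $\set Z[1/N]\subseteq\set Z_{(S)}$. Let $\kappa$ be
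  the supremum, let $\varepsilon>0$, and let $k\geq1$. For $i=0,\dots,k$, choose a scheme over
  $\set Z_{(S_i)}$ of some format $(n,m,p_i)$ and of rank at most $(\kappa+\varepsilon)p_i$.
  Here $S_i$ consists of the primes that do not divide $N$ and occur in the denominators of
  the schemes chosen before. Merging each scheme with copies of itself brings all of them to
  the format $(n,m,p_0\cdots p_k)$ and creates no new denominators. Lemma~\ref{lem:coprime}
  gives $\kappa_{\set Z[1/N]}(n,m)\leq(1+\frac1k)(\kappa+\varepsilon)$. Let $k\to\infty$ and
  $\varepsilon\to0$.
\end{proof}

\section{Returning from a Number Field}\label{sec:3}

A scheme of rank $r$ over $\set Q(\sqrt{-1})$ computes $AB_1$ and $AB_2$ at once if we apply
it to $A$ and $B_1+\sqrt{-1}\,B_2$. This takes $3r$ rational multiplications. More generally,
a scheme over a field of degree $d$ handles $d$ products with $(2d-1)r$ rational
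multiplications, by evaluation and interpolation of univariate polynomials. This loses a
factor of almost two, and it introduces denominators.

The factor two arises because multiplying two univariate polynomials doubles the number of
coefficients. We will instead represent algebraic numbers as polynomials in the entries
of~$u_t$. Multiplication by $\<u_t,A>$ then raises the degree only by one. To avoid
denominators, we will choose the evaluation points $\ell$-adically close to the conjugates
of~$u_t$.

We use \emph{weak approximation} in the following form. Given a finite set $S$ of primes,
nonempty open sets $\Omega_\ell\subseteq\set Q_\ell^M$ for $\ell\in S$, and a nonzero
polynomial in $M$ variables over~$\set Q$, there is a point of $\set Q^M$ which lies in all
the $\Omega_\ell$ and is not a zero of the polynomial.

\begin{proposition}\label{prop:descent}
  Let $K$ be a number field and let $S$ be a finite, possibly empty, set of primes that split
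  completely in~$K$. Suppose there is a scheme over $K$ of format $(n,m,p)$ and rank $r$ whose
  coefficients are mapped into $\set Z_\ell$ by every embedding $K\to\set Q_\ell$ with
  $\ell\in S$. Then $\kappa_{\set Z_{(S)}}(n,m)\leq r/p$.
\end{proposition}

\begin{proof}
  Fix $\varepsilon>0$. We may assume that no $u_t$ is zero. Let
  $\mathcal K=K\times\dots\times K$ be a product of many copies of~$K$, put
  $d=\dim_{\set Q}\mathcal K$, and regard the given scheme as a scheme over~$\mathcal K$. For
  $\ell\in S$ we have $\mathcal K\otimes\set Q_\ell\cong\set Q_\ell^d$, and each of the $d$
  projections maps the scheme to a scheme over~$\set Z_\ell$. We show that
  $\rk_{\set Z_{(S)}}(n,m,dp)\leq(1+\varepsilon)dr$ if $d$ is large.

  \smallskip\noindent\emph{Step 1: spaces of polynomials.}
  Let $\rho_t\geq1$ be the rank of the matrix~$u_t$, and let $O_t$ be the variety of
  $n\times m$ matrices of rank exactly~$\rho_t$. Let $H_t(j)$ be the space of functions on
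  $O_t$ given by polynomials over $\set Q$ of degree at most~$j$. For large~$j$, its dimension
  is a polynomial in $j$ of positive degree, so $\dim H_t(j+2)/\dim H_t(j)\to1$. Choose $j$
  with $\dim H_t(j)\leq d<\dim H_t(j+1)$, choose a subspace $F_t\subseteq H_t(j+1)$ of
  dimension~$d$, and put $F_t^+=H_t(j+2)$. Then $F_t^+$ contains $F_t$ and all products of an
  element of $F_t$ with a linear form. If $d$ is large enough, then
  \[
    d_t:=\dim F_t^+\leq(1+\varepsilon)d\qquad(t=1,\dots,r).
  \]

  \smallskip\noindent\emph{Step 2: general position.}
  We claim that the scheme can be modified so that all the maps
  \begin{equation}\label{eq:eval}
    F_t\to\mathcal K,\qquad f\mapsto f(u_t),
  \end{equation}
  are bijective. For $P\in\mathrm{GL}_n(\mathcal K)$ and $Q\in\mathrm{GL}_m(\mathcal K)$, the
  identity $AB=P^{-1}(PAQ)(Q^{-1}B)$ shows that the triples
  \[
    \bigl(P^{\top}u_tQ^{\top},\ (Q^{-1})^{\top}v_t,\ P^{-1}w_t\bigr)
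  \]
  form another scheme. View $(P,Q)$ as a point of a $\set Q$-vector space of dimension
  $d(n^2+m^2)$. Bijectivity of~\eqref{eq:eval} for the new scheme means that a certain
  determinant, which is a polynomial on this space, does not vanish.

  This polynomial is not zero. Indeed, over $\bar{\set Q}$ the algebra $\mathcal K$ becomes
  $\bar{\set Q}^d$, and the $d$ components of $(P,Q)$ can be chosen independently. So the
  components of $P^{\top}u_tQ^{\top}$ can be any $d$ points of $O_t(\bar{\set Q})$, and $d$
  linearly independent functions remain independent on suitably chosen $d$ points.

  By weak approximation, there is an invertible pair $(P,Q)$ at which none of the $r$
  determinants vanishes and which, for each $\ell\in S$, is so close to the pair of identity
  matrices that all its $\ell$-adic components are invertible over~$\set Z_\ell$. The new
  scheme is then still integral under all projections to~$\set Q_\ell$. This proves the claim.
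  Let $\lambda_t\colon\mathcal K\to F_t$ be the inverse of~\eqref{eq:eval}.

  \smallskip\noindent\emph{Step 3: a rational scheme with free parameters.}
  The parameters are a basis $\varphi_1,\dots,\varphi_d$ of $\mathcal K$ and, for each~$t$,
  points $y_{t,1},\dots,y_{t,d_t}\in O_t(\set Q)$ such that evaluation at these points is
  bijective on~$F_t^+$. Let $\tau_1,\dots,\tau_d\colon\mathcal K\to\set Q$ be the dual basis
  of the~$\varphi_h$, and let $g_{t,j}\in F_t^+$ be the functions with
  $g_{t,j}(y_{t,i})=\delta_{i,j}$.

  For $z\in\mathcal K$ and a rational matrix~$A$, the function
  $y\mapsto\<y,A>\,\lambda_t(z)(y)$ belongs to~$F_t^+$. Expanding it in the basis $g_{t,j}$
  and evaluating at $u_t$ gives
  \[
    \<u_t,A>\,z=\sum_{j=1}^{d_t}\<y_{t,j},A>\,\lambda_t(z)(y_{t,j})\,g_{t,j}(u_t).
  \]
  Given rational $m\times p$ matrices $B_1,\dots,B_d$, put $B=\sum_h\varphi_hB_h$. Then
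  $AB_i=\tau_i(AB)$, where linear maps are applied to matrices entry by entry. Using the
  scheme for $AB$ and the last formula with $z=\<v_t,B>$, we obtain
  \[
    AB_i=\sum_{t=1}^r\sum_{j=1}^{d_t}\<y_{t,j},A>
      \Bigl(\sum_{h=1}^d\<\lambda_t(\varphi_hv_t)(y_{t,j}),B_h>\Bigr)\,
      \tau_i\bigl(g_{t,j}(u_t)w_t\bigr)\qquad(i=1,\dots,d).
  \]
  This is a scheme over $\set Q$ of format $(n,m,dp)$ and rank
  $\sum_td_t\leq(1+\varepsilon)dr$. Its coefficients are the entries of the matrices
  \begin{equation}\label{eq:coeffs}
    y_{t,j},\qquad\lambda_t(\varphi_hv_t)(y_{t,j}),\qquad\tau_i\bigl(g_{t,j}(u_t)w_t\bigr).
  \end{equation}

  \smallskip\noindent\emph{Step 4: choosing the parameters.}
  Write each $y_{t,j}$ as a product of an $n\times\rho_t$ matrix and a $\rho_t\times m$
  matrix, which is possible over any field. The admissible parameters then form a nonempty
  Zariski open subset $U$ of an affine space over~$\set Q$, and the
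  coefficients~\eqref{eq:coeffs} are regular functions on~$U$. For $\ell\in S$, the points of
  $U(\set Q_\ell)$ at which they all lie in $\set Z_\ell$ form an open set. By weak
  approximation, it remains to show that this set is not empty.

  So fix $\ell\in S$ and extend scalars to~$\set Q_\ell$. Let $\varphi_1,\dots,\varphi_d$ be
  the primitive idempotents of $\mathcal K\otimes\set Q_\ell\cong\set Q_\ell^d$. Then
  $\tau_1,\dots,\tau_d$ are the projections, and in particular they are ring homomorphisms.
  For $j\leq d$, put $y_{t,j}=\tau_j(u_t)$. Applying $\tau_j$ to $\lambda_t(z)(u_t)=z$ gives
  \[
    \lambda_t(z)(y_{t,j})=\tau_j(z)\qquad(z\in\mathcal K\otimes\set Q_\ell,\ j\leq d).
  \]
  Hence the evaluations at $y_{t,1},\dots,y_{t,d}$ are linearly independent on~$F_t$, and thus
  on~$F_t^+$. Moreover, for $j\leq d$ the first two matrices in~\eqref{eq:coeffs} are
  $\tau_j(u_t)$ and $\delta_{h,j}\tau_j(v_t)$, which are integral.

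  By continuity, $y$ and all the $\lambda_t(\varphi_hv_t)(y)$ are integral for every $y$ in
  some neighborhood of $y_{t,1}$ in $O_t(\set Q_\ell)$. This neighborhood is Zariski dense
  in~$O_t$, as the parametrization of $O_t$ by products of two matrices shows. The evaluations
  at its points therefore span the dual of~$F_t^+$, and we can choose the remaining points
  $y_{t,d+1},\dots,y_{t,d_t}$ from it. Finally, for all $i\leq d$ and $j\leq d_t$, the third
  matrix in~\eqref{eq:coeffs} is
  \[
    \tau_i\bigl(g_{t,j}(u_t)w_t\bigr)=g_{t,j}(y_{t,i})\,\tau_i(w_t)=\delta_{i,j}\tau_i(w_t),
  \]
  which is integral as well.
\end{proof}

By the Nullstellensatz, every rank that is reached over $\set C$ is reached over a number
field. The case $S=\emptyset$ of the proposition thus gives
\begin{equation}\label{eq:QC}
  \kappa_{\set Q}(n,m)=\kappa_{\set C}(n,m).
\end{equation}

For nonempty~$S$, the number field is supplied by a theorem of
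\citet[Thm.~1.3]{moretbailly89}; see \citet[Prop.~2.1]{harris10} for the form used here. Let
$Y$ be a smooth, geometrically irreducible variety over~$\set Q$, let $S$ be a finite set of
primes, and let $\Omega_\ell\subseteq Y(\set Q_\ell)$ be nonempty and open for $\ell\in S$.
Then there are a number field $K$ in which all primes of $S$ split completely and a point of
$Y(K)$ which is mapped into $\Omega_\ell$ by every embedding $K\to\set Q_\ell$ with
$\ell\in S$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Let $S$ be a finite set of primes not dividing~$N$. For $\ell\in S$, let $\Omega_\ell$ be
  the set of points of $Y(\set Q_\ell)$ at which all coefficients of the family lie
  in~$\set Z_\ell$. It is open, and it is nonempty by assumption. Evaluating the family at the
  point given by Moret-Bailly's theorem yields a scheme to which
  Proposition~\ref{prop:descent} applies, so $\kappa_{\set Z_{(S)}}(n,m)\leq r/p$. Since $S$
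  was arbitrary, Proposition~\ref{prop:semilocal} gives $\kappa_{\set Z[1/N]}(n,m)\leq r/p$,
  which is the claim.
\end{proof}

\section{Using Unrelated Local Schemes}\label{sec:4}

The remaining theorems need a construction of long schemes. It is a multivariate form of the
fact that Cauchy matrices have displacement rank one~\citep{heinig84}: the commutator of
$\diag(\gamma_1,\dots,\gamma_q)$ with the matrix that has the entries
$1/(\gamma_i-\gamma_j)$ off the diagonal is the all-ones matrix minus the identity.

We allow the nodes $\gamma_j$ to be matrices. A \emph{node system} of type $(q,e,s)$ over a
ring $R$ consists of matrices $V\in R^{e\times s}$ and $W\in R^{s\times e}$ and diagonal
matrices $G_1,\dots,G_q\in R^{s\times s}$ such that the $e\times e$ matrices
$\Gamma_j=VG_jW$ commute with each other and $\Gamma_j-\Gamma_{j'}$ is invertible for
$j\neq j'$. For example, the numbers $1,\dots,q$ form a node system of type $(q,1,1)$
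over~$\set Q$.

Let $E(a)=a_1E_1+\dots+a_DE_D$, where the $a_i$ are variables and $E_i\in R^{c\times b}$. For
each $y\in\{1,\dots,q\}^D$, let $X_y$ be a $b\times e$ matrix of variables, and put
$\Lambda_y=\sum_ia_i\Gamma_{y_i}$. Write $z\sim_iy$ if $z$ and $y$ differ exactly in the
$i$th coordinate, and in this case put $\Delta_{y,z}=(\Gamma_{y_i}-\Gamma_{z_i})^{-1}$. As all
these $e\times e$ matrices commute, we have
$\Delta_{y,z}\Lambda_y-\Lambda_z\Delta_{y,z}=a_iI$. It follows that
\begin{equation}\label{eq:identity}
\begin{split}
  E(a)X_y={}&\sum_ia_iE_i\Bigl(X_y+\sum_{z\sim_iy}X_z\Bigr)\\
  &-\Bigl(\sum_i\sum_{z\sim_iy}E_iX_z\Delta_{y,z}\Bigr)\Lambda_y
   +\sum_i\sum_{z\sim_iy}E_i(X_z\Lambda_z)\Delta_{y,z}.
\end{split}
\end{equation}

Let us count the multiplications needed to evaluate the right-hand side for all~$y$. The
$i$th summand in the first line does not depend on~$y_i$. If every $E_i$ has at most $\mu$
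nonzero rows, the first line therefore costs at most $D\mu eq^{D-1}$ multiplications in total.
Since $\Lambda_y=V(\sum_ia_iG_{y_i})W$, a row vector can be multiplied by $\Lambda_y$ with $s$
multiplications. The second line requires this for $c+b$ rows per index~$y$. Altogether we
need at most
\begin{equation}\label{eq:count}
  q^D\bigl((b+c)s+D\mu e/q\bigr)
\end{equation}
multiplications. For $E(a)=A$, we have $D=nm$, $b=m$, $c=n$, and $\mu=1$, and we obtain the
following.

\begin{lemma}\label{lem:nodes}
  A node system of type $(q,e,s)$ over $R$ gives a scheme over $R$ of format $(n,m,eq^{nm})$
  with $(n+m)s/e+nm/q$ multiplications per column. Its coefficients are fixed integer
  polynomials in the entries of $V$, $W$, the~$G_j$, and the $(\Gamma_j-\Gamma_{j'})^{-1}$.
\end{lemma}

The same identity can correct a scheme that is only valid modulo an integer.

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
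  The first inequality holds because $\set Z\subseteq\set Z_\ell$. Let $\kappa$ be the
  supremum, let $\varepsilon>0$ and $q\geq3$, and put $L=(q-1)!$. By merging and by adding zero
  terms, we find $p$ and $r\leq(\kappa+\varepsilon)p$ such that there is a scheme of format
  $(n,m,p)$ and rank $r$ over $\set Z_\ell$ for every prime $\ell<q$. The Chinese remainder
  theorem gives integer matrices $u_t,v_t,w_t$ such that all coefficients of the error
  \[
    AB-\sum_{t=1}^r\<u_t,A>\<v_t,B>\,w_t
  \]
  are divisible by~$L$. Arrange the entries of $B$ in a column~$X$. The error then has the
  form $E(a)X$ with $D=nm$, $b=mp$, $c=np$, and with matrices $E_i$ divisible by~$L$.

  Compute the errors for $q^D$ matrices $B$ by~\eqref{eq:identity}, with the nodes
  $1,\dots,q$. The only fractions are the~$\Delta_{y,z}$. Their denominators divide~$L$, and
  they only occur multiplied by some~$E_i$, so all coefficients are integers. Adding $q^Dr$
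  to the count~\eqref{eq:count} with $\mu=c$, and dividing by $q^Dp$, we get
  $\kappa_{\set Z}(n,m)\leq\kappa+\varepsilon+n+m+n^2m/q$. Let $q\to\infty$ and
  $\varepsilon\to0$.
\end{proof}

\section{Coefficient Domains with Few Denominators}\label{sec:5}

To get close to $n+m$ multiplications per column with Lemma~\ref{lem:nodes}, the number $q$
must be large compared to $\min(n,m)$. The nodes $1,\dots,q$ then bring all primes below $q$
into the denominators. For a single prime~$\ell$, this can be avoided with a curve that has
many points over~$\set F_\ell$. The curves for different primes are unrelated, and we have no
way of lifting them, with all their points, to~$\set Q$. But curves of the same genus lie in
one irreducible family, and this is all that Theorem~\ref{thm:main} asks for.

We use the following known facts. Curves are smooth, projective, and geometrically connected.
\begin{enumerate}
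\item[(a)] There is an absolute constant $c_0>0$ such that for every prime $\ell$ and every
  $g\geq0$, some curve of genus $g$ over $\set F_\ell$ has at least $c_0g\log\ell$ rational
  points~\citep{elkies04}.
\item[(b)] A curve of genus $g$ over a finite field has a closed point of degree $e$ for every
  $e\geq4g+3$ \cite[Cor.~5.2.10]{stichtenoth09}.
\item[(c)] Every curve over $\set F_\ell$ is the reduction of a smooth projective curve
  over~$\set Z_\ell$ \cite[Exp.~III, Cor.~7.4]{sga1}.
\item[(d)] For $g\geq2$ and $h>2g+2$, the curves of genus $g$ with $h$ distinct marked points
  have a fine moduli space $M_{g,h}$ over~$\set Q$. It is a smooth, geometrically irreducible,
  quasi-projective variety~\citep{deligne69,knudsen83}. The condition on $h$ excludes
  automorphisms.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
  Put $C=14/c_0$ and $\theta=\lceil8/\varepsilon\rceil$. Every prime $\ell$ not dividing $N$
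  then satisfies $c_0\log\ell\geq14/\varepsilon\geq\theta+5$. Given $n$ and~$m$, choose
  $q\geq2$ with $nm/q\leq\varepsilon(n+m)/2$, and put
  \[
    g=q,\qquad e=\theta g,\qquad s=e+4g.
  \]
  Then $(n+m)s/e+nm/q\leq(1+\varepsilon)(n+m)$. By Lemma~\ref{lem:nodes} and
  Theorem~\ref{thm:main}, it suffices to construct a smooth, geometrically irreducible variety
  $Y$ over $\set Q$ and a node system of type $(q,e,s)$ over its ring of regular functions
  which, for every $\ell\nmid N$, specializes at some point of $Y(\set Q_\ell)$ to a node
  system over~$\set Z_\ell$.

  \smallskip\noindent\emph{Node systems from curves.}
  Consider a curve $X$ of genus $g$ over a Noetherian ring~$R$, with disjoint sections
  $P_0,\dots,P_s$ and an effective relative divisor $Z$ of degree $e$ disjoint from~$P_0$. Let
  $\mathcal O_Z$ be the algebra of functions on~$Z$, and let
  $\mathcal L(j)=H^0(X,\mathcal O(jP_0))$. For $j\geq2g-1$, this module is locally free of rank
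  $j-g+1$ and commutes with base change. The restriction map
  \[
    \mathcal L(e+2g-1)\to\mathcal O_Z
  \]
  is surjective, because $(e+2g-1)P_0-Z$ has degree $2g-1$ on every fiber. The evaluation map
  \[
    \mathrm{ev}\colon\mathcal L(e+4g-1)\to R^s,\qquad f\mapsto(f(P_1),\dots,f(P_s)),
  \]
  is injective on every fiber, because $s>e+4g-1$. So the first map has a right
  inverse~$\alpha$, and the second has a left inverse~$\beta$.

  Let $\gamma_1,\dots,\gamma_q\in\mathcal L(2g)$ and put
  $G_j=\diag(\gamma_j(P_1),\dots,\gamma_j(P_s))$. For $z\in\mathcal O_Z$, the product
  $\gamma_j\alpha(z)$ lies in $\mathcal L(e+4g-1)$, and therefore
  \[
    \gamma_j|_Z\cdot z=\beta\bigl(\mathrm{ev}(\alpha(z))\,G_j\bigr)\big|_Z .
  \]
  With respect to a basis of~$\mathcal O_Z$, multiplication by $\gamma_j|_Z$ thus has a matrix
  $VG_jW$, where $V$ and $W$ do not depend on~$j$. These matrices commute. They form a node
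  system if the differences $\gamma_j-\gamma_{j'}$, $j\neq j'$, are invertible on~$Z$.

  \smallskip\noindent\emph{The family.}
  Start from $M_{g,s+1}$, to which (d) applies since $s+1>2g+2$. The divisors $Z$ are
  parametrized by the $e$th relative symmetric power of the universal curve with $P_0$
  removed. Over this variety, the bases of $\mathcal O_Z$ form a frame bundle, the choices of
  $\alpha$ and $\beta$ form bundles of affine spaces, and the tuples
  $(\gamma_1,\dots,\gamma_q)$ form a vector bundle. Each step is a smooth surjective morphism
  with geometrically irreducible fibers, so the total space is a smooth, geometrically
  irreducible variety. Let $Y$ be the open subset on which the differences are invertible
  on~$Z$. The construction above gives a node system whose entries are regular functions
  on~$Y$. That $Y$ is nonempty follows from the next step.

  \smallskip\noindent\emph{Local points.}
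  Let $\ell\nmid N$. By~(a), there is a curve of genus $g$ over $\set F_\ell$ with at least
  $(\theta+5)g\geq s+1$ rational points. Choose $P_0,\dots,P_s$ among them. Since
  $e\geq8g\geq4g+3$, there is by~(b) a closed point $Z$ of degree~$e$. The space
  $\mathcal L(2g)$ has $\ell^{g+1}\geq q$ elements, so we can choose distinct
  $\gamma_1,\dots,\gamma_q$ in it. The divisor of zeros of $\gamma_j-\gamma_{j'}$ has degree at
  most $2g<e$. Hence it does not contain~$Z$, and the difference is invertible in the
  field~$\mathcal O_Z$.

  Lift the curve to $\set Z_\ell$ by~(c). The points $P_i$ and the divisor $Z$ lift by Hensel's
  lemma, because the curve and its symmetric powers are smooth. The $\gamma_j$ lift because
  $\mathcal L(2g)$ commutes with base change. Their differences are invertible on $Z$ because
  they are invertible modulo~$\ell$. Choosing $\alpha$, $\beta$, and a basis of $\mathcal O_Z$
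  over~$\set Z_\ell$, we obtain a node system over~$\set Z_\ell$. The generic fiber of these
  data is the required point of $Y(\set Q_\ell)$.
\end{proof}

For the comparison with the complex rank, we need the bound
\begin{equation}\label{eq:lower}
  \rk_{\set C}(n,m,p)\geq(n+m-1)p .
\end{equation}
It is a weak form of a result of \cite{blaeser99}, and we include the short argument. In a
scheme of rank~$r$, the $w_t$ span $\set C^{n\times p}$, so we may assume that
$w_1,\dots,w_{np}$ form a basis. Let $c_1,\dots,c_{np}$ be the dual basis, and let $U$ be the
space of all $B$ with $\<v_t,B>=0$ for $t>np$. For $B\in U$, pairing $AB$ with $c_t$ gives
$c_tB^\top=\<v_t,B>u_t$. Among the rows of the~$c_t$, choose $p$ linearly independent ones.
They come from at most $p$ indices~$t$, and if $\<v_t,B>=0$ for these indices, then $B=0$.
Hence $mp-(r-np)\leq\dim U\leq p$, which is~\eqref{eq:lower}.

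\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
  We may assume $\varepsilon\leq1$. Since $\rk_{\set C}(n,m,p)\geq\kappa_{\set C}(n,m)\,p$, it
  is enough to find an $N$ with
  $\kappa_{\set Z[1/N]}(n,m)<(1+\varepsilon)\kappa_{\set C}(n,m)$ for all $n,m$. Take $N$ from
  Theorem~\ref{thm:uniform} for $\varepsilon/2$. If $n+m>4/\varepsilon$, then
  \eqref{eq:lower} gives
  \[
    \kappa_{\set Z[1/N]}(n,m)\leq(1+\tfrac\varepsilon2)(n+m)<(1+\varepsilon)(n+m-1)
    \leq(1+\varepsilon)\kappa_{\set C}(n,m).
  \]
  For each of the finitely many other pairs $(n,m)$, there is by~\eqref{eq:QC} a rational
  scheme with fewer than $(1+\varepsilon)\kappa_{\set C}(n,m)$ multiplications per column.
  Multiply $N$ by the denominators of these schemes.
\end{proof}

\section{Summary of Results}

The table in Figure~\ref{tab:1} lists what can be concluded from schemes of format $(n,m,p)$
and rank~$r$ whose coefficients are not of the desired kind. In addition,
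Theorem~\ref{thm:uniform} and Corollary~\ref{cor:uniform} show that a set of primes depending
only on $\varepsilon$ brings all sufficiently long formats within a factor $1+\varepsilon$ of
their complex rank.

\begin{figure}[ht]
\begin{center}
\small
\begin{tabular}{@{}p{.42\textwidth}|c|c|l@{}}
  given schemes & domain & bound for $(n,m,kp)$ & source\\\hline
  $k+1$ over $\set Q$, with pairwise coprime denominators
    & $\set Z$ & $(k+1)r$ & Lemma~\ref{lem:coprime}\\
  one over $\set C$
    & $\set Q$ & $kr+o(k)$ & Eq.~\eqref{eq:QC}\\
  one over each $\set Z_\ell$, all in one smooth, geometrically irreducible family
    & $\set Z$ & $kr+o(k)$ & Thm.~\ref{thm:main}\\
  one over each $\set Z_\ell$
    & $\set Z$ & $k(r+np+mp)+o(k)$ & Thm.~\ref{thm:additive}
\end{tabular}
\end{center}
\caption{Summary of results.}\label{tab:1}
\end{figure}

If a rational scheme is a smooth point of the variety of all schemes of its format and rank,
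then the component through it is geometrically irreducible. Its smooth locus is a family that
is soluble at every prime not occurring in the denominators of the scheme. The hypothesis of
Theorem~\ref{thm:main} then reduces to finitely many independent problems, one for each
remaining prime. We have not carried out these computations for the schemes of
\cite{kauers25}.

Apart from Lemma~\ref{lem:coprime}, the bounds in the table are asymptotic, and the number of
merged copies needed in their proofs is very large. They give no new record for a small format
and no new bound on the exponent of matrix multiplication. They also do not apply to schemes
for which Hensel lifting fails. We do not know whether the term $n+m$ in
Theorem~\ref{thm:additive} can be dropped, or whether $\kappa_{\set F_2}(n,m)$ can be smaller
than the cost per column over the $2$-adic integers.

\begin{thebibliography}{99}

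\bibitem[Arai et~al.(2024)]{arai24}
Y.~Arai, Y.~Ichikawa, and K.~Hukushima.
Adaptive flip graph algorithm for matrix multiplication.
In \emph{Proc. ISSAC'24}, pages 292--298, 2024.

\bibitem[Bl\"aser(1999)]{blaeser99}
M.~Bl\"aser.
Lower bounds for the multiplicative complexity of matrix multiplication.
\emph{Comput. Complexity}, 8:203--226, 1999.

\bibitem[Cantor and Kaltofen(1991)]{cantor91}
D.~G. Cantor and E.~Kaltofen.
On fast multiplication of polynomials over arbitrary algebras.
\emph{Acta Informatica}, 28:693--701, 1991.

\bibitem[Chen and Kauers(2025)]{chen25}
S.~Chen and M.~Kauers.
Flip graphs for polynomial multiplication.
ArXiv 2502.06264, 2025.

\bibitem[Chudnovsky and Chudnovsky(1988)]{chudnovsky88}
D.~V. Chudnovsky and G.~V. Chudnovsky.
Algebraic complexities and algebraic curves over finite fields.
\emph{J. Complexity}, 4:285--316, 1988.

\bibitem[Cramer et~al.(2021)]{cramer21}
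R.~Cramer, M.~Rambaud, and C.~Xing.
Asymptotically-good arithmetic secret sharing over $\set Z/p^\ell\set Z$ with strong
multiplication and its applications to efficient MPC.
In \emph{Proc. CRYPTO'21}, 2021.

\bibitem[Deligne and Mumford(1969)]{deligne69}
P.~Deligne and D.~Mumford.
The irreducibility of the space of curves of given genus.
\emph{Publ. Math. IH\'ES}, 36:75--109, 1969.

\bibitem[Dumas et~al.(2025)]{dumas25}
J.-G. Dumas, C.~Pernet, and A.~Sedoglavic.
A non-commutative algorithm for multiplying $4\times4$ matrices using 48 non-complex
multiplications.
ArXiv 2506.13242, 2025.

\bibitem[Elkies et~al.(2004)]{elkies04}
N.~D. Elkies, E.~W. Howe, A.~Kresch, B.~Poonen, J.~L. Wetherell, and M.~E. Zieve.
Curves of every genus with many points, II: Asymptotically good families.
\emph{Duke Math. J.}, 122:399--422, 2004.

\bibitem[Fawzi et~al.(2022)]{fawzi22}
A.~Fawzi et~al.
Discovering faster matrix multiplication algorithms with reinforcement learning.
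\emph{Nature}, 610:47--53, 2022.

\bibitem[Grothendieck(1971)]{sga1}
A.~Grothendieck.
\emph{Rev\^etements \'etales et groupe fondamental (SGA~1)}, volume 224 of \emph{LNM}.
Springer, 1971.

\bibitem[Harris et~al.(2010)]{harris10}
M.~Harris, N.~Shepherd-Barron, and R.~Taylor.
A family of Calabi--Yau varieties and potential automorphy.
\emph{Ann. of Math.}, 171:779--813, 2010.

\bibitem[Heinig and Rost(1984)]{heinig84}
G.~Heinig and K.~Rost.
\emph{Algebraic Methods for Toeplitz-like Matrices and Operators}.
Birkh\"auser, 1984.

\bibitem[Kauers and Moosbauer(2023)]{kauers23}
M.~Kauers and J.~Moosbauer.
Flip graphs for matrix multiplication.
In \emph{Proc. ISSAC'23}, pages 381--388, 2023.

\bibitem[Kauers and Wood(2025)]{kauers25}
M.~Kauers and I.~Wood.
Exploring the meta flip graph for matrix multiplication.
ArXiv preprint, October 2025.

\bibitem[Knudsen(1983)]{knudsen83}
F.~F. Knudsen.
The projectivity of the moduli space of stable curves, II and III.
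\emph{Math. Scand.}, 52:161--212, 1983.

\bibitem[Moret-Bailly(1989)]{moretbailly89}
L.~Moret-Bailly.
Groupes de Picard et probl\`emes de Skolem, II.
\emph{Ann. Sci. \'Ecole Norm. Sup.}, 22:181--194, 1989.

\bibitem[Novikov et~al.(2025)]{novikov25}
A.~Novikov et~al.
AlphaEvolve: A coding agent for scientific and algorithmic discovery.
ArXiv 2506.13131, 2025.

\bibitem[Perminov(2026)]{perminov26}
A.~I. Perminov.
Meta flip graph meets serendipitous product: new fast matrix multiplication results.
ArXiv 2606.02480, 2026.

\bibitem[Rumely(1986)]{rumely86}
R.~Rumely.
Arithmetic over the ring of all algebraic integers.
\emph{J. Reine Angew. Math.}, 368:127--133, 1986.

\bibitem[Sch\"onhage(1981)]{schoenhage81}
A.~Sch\"onhage.
Partial and total matrix multiplication.
\emph{SIAM J. Comput.}, 10:434--455, 1981.

\bibitem[Sheshadri(2026)]{sheshadri26}
K.~Sheshadri.
Coefficient-space computation and arithmetic tensor complexity: Deterministic algorithms,
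integral descent, and smoothability.
ArXiv 2612.00999, 2026.

\bibitem[Stichtenoth(2009)]{stichtenoth09}
H.~Stichtenoth.
\emph{Algebraic Function Fields and Codes}.
Springer, 2nd edition, 2009.

\bibitem[Strassen(1969)]{strassen69}
V.~Strassen.
Gaussian elimination is not optimal.
\emph{Numer. Math.}, 13:354--356, 1969.

\end{thebibliography}
\end{document}
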